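# Recursive aggregates without disjunction: a trichotomy for programs of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive non-convex aggregates are compiled into disjunctive rules because they lift answer set programming to the second level of the polynomial hierarchy. We ask when disjunction can be avoided for programs with atomic heads and bounded *width*. In such programs, each strongly connected component has boundedly many recursive aggregates besides the usual convex ones. We classify every finite set of common or Presburger-definable kinds of aggregates into three cases. A faithful rewriting without disjunction is computable in polynomial time, or it is computable in subexponential time, or one aggregate already yields $\Sigma^P_2$-completeness. The cases are distinct under the nondeterministic exponential time hypothesis. Sums compared by equality belong to the first case, as do parity aggregates, but their combination belongs to the second. The subexponential bound follows from an unconditional theorem on closure operators. This theorem also proves a conjecture of Brakensiek, Gopi and Guruswami, and gives subexponential algorithms for Horn satisfiability and submodular minimization under a congruence with any fixed modulus.

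## 1 Introduction

Aggregates let a rule in answer set programming (ASP) refer to a sum, a count or a similar property of a set of atoms. When those atoms depend on the head of the rule, the aggregate is recursive. We interpret such programs by the F-stable model semantics (Faber et al. 2011; Ferraris 2011).

Alviano, Faber and Gebser (2015) showed how to rewrite all common recursive aggregates into monotone ones. Their rewriting introduces disjunction, and a complexity argument justifies this. For programs with atomic heads, the existence of a stable model is in NP when all aggregates are convex, whereas allowing any non-convex aggregate makes it $\Sigma^P_2$-hard (Alviano and Faber 2013). Convexity is therefore regarded as the limit of what can be compiled without disjunction.

The hardness result, however, lets the aggregate occur arbitrarily often. Some aggregates do not need this. The encoding of Generalized Subset Sum by Alviano et al. (2015) reaches the second level with a single rule such as

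$$\mathit{unequal}\leftarrow \mathrm{SUM}[1:x_1,\,2:x_2,\,2:y_1,\,3:y_2]\neq 5 .$$

Can a single equality with weights of both signs do the same, or a parity aggregate, or a few of each? The known rewriting does not distinguish these cases, since it first turns equalities and parities into inequalities and disequalities.

This paper answers the question for any fixed number $k$ of such aggregates per component. The table gives the outcome for the common aggregates. Here $N$ is the size of the program, and starred entries assume the nondeterministic exponential time hypothesis (NETH). MIN and MAX with $\neq$ may be added to any row.

| Recursive non-convex aggregates | Existence of a stable model | Time to rewrite without disjunction |
|---|---|---|
| SUM, AVG with $=$ | NP-complete | $N^{k+O(1)}$ |
| EVEN, ODD | NP-complete | $N^{k+O(1)}$ |
| both groups, $k\ge2$ | neither in NP nor coNP-hard\* | $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$; $N^{O(\log N)}$ for unary numbers |
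| SUM or AVG with another comparison, or COUNT with $\neq$ | $\Sigma^P_2$-complete for $k\geq 1$ | not subexponential\* |

Section 3.1 maps aggregates to polynomials over the rationals or over prime fields. Section 3.2 gives a rewriting that checks only counter-models generated by few atoms. Section 3.3 bounds the number of atoms needed. The main difficulty arises when several fields interact, and the bound for that case proves a conjecture of Brakensiek, Gopi and Guruswami (2019). Section 3.4 states the trichotomy, which covers all Presburger-definable aggregates as well. Proofs are in the appendix.

## 2 Background

A *propositional literal* is an atom, possibly preceded by occurrences of the negation symbol ${\sim}$. The atom $\bot$ is always false, and $\top$ abbreviates ${\sim}\bot$. The *common aggregates* are

$$\mathrm{AGG}[w_1:l_1,\dots,w_n:l_n]\odot b,\qquad \mathrm{COUNT}[l_1,\dots,l_n]\odot b,\qquad \mathrm{EVEN}[l_1,\dots,l_n],\qquad \mathrm{ODD}[l_1,\dots,l_n].$$

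Here AGG is SUM, AVG, MIN or MAX, the $l_i$ are propositional literals, $b$ and the $w_i$ are integers, and $\odot\in\{<,\le,\ge,>,=,\ne\}$. Brackets denote multisets, and an aggregate is evaluated on its true literals. If there are none, AVG is false, MIN has value $+\infty$, and MAX has value $-\infty$. Numbers are in binary unless stated otherwise.

Let $S\subseteq\mathbb N^t$ be definable in Presburger arithmetic, and let $L_1,\dots,L_t$ be explicitly listed multisets of propositional literals. The *Presburger aggregate* $S[L_1;\dots;L_t]$ is true if the numbers of true literals in $L_1,\dots,L_t$ form a vector in $S$. Majority and counting modulo a constant are examples.

A rule $r$ has the form $p\leftarrow B(r)$, where $p$ is an atom and $B(r)$ is a conjunction of propositional literals and aggregates. A program is a finite set of rules, so programs in this paper contain no disjunction.

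For an interpretation $I$ and an expression $E$, let $F(I,E)$ result from replacing each negated literal in $E$ by its truth value in $I$. The *reduct* $F(I,\Pi)$ contains $F(I,r)$ for each $r\in\Pi$ with $I\models B(r)$. A *counter-model* of $I$ is a model $J\subsetneq I$ of the reduct. A model of $\Pi$ is *stable* if it has no counter-model. We write $\Pi\equiv\Pi'$ if restriction to the atoms of $\Pi$ is a bijection from the stable models of $\Pi'$ to those of $\Pi$. A rewriting with this property is *faithful*.

An aggregate is *plain* if its comparison is not $\ne$ and it is a COUNT, a MIN, a MAX, or a SUM with non-negative weights. Plain aggregates are convex. Every other aggregate has a *kind*, given by its function and comparison, or by its set $S$. For a set $\Gamma$ of kinds, a *$\Gamma$-program* has only plain aggregates and aggregates of kinds in $\Gamma$. A program is *LPARSE-like* if all its aggregates are sums with non-negative weights and bounds, compared by $\ge$.

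The dependency graph has an arc from $p$ to $q$ if $q$ occurs unnegated in the body of a rule with head $p$, possibly inside an aggregate. Its strongly connected components are called *components*. A non-plain aggregate is *critical* for a component $C$ if it occurs in a rule with head in $C$ and contains an unnegated atom of $C$. A program has *width* $k$ if every component has at most $k$ critical aggregates.

**Example 1.** The following program $\Pi_1$ has width 1:

$$p\leftarrow \mathrm{SUM}[1:q_1,\,-1:q_2]=0\qquad q_1\leftarrow p\qquad q_2\leftarrow p\qquad q_2\leftarrow q_1$$

Its model $\{p,q_1,q_2\}$ has the counter-model $\{q_2\}$. After adding $q_1\leftarrow q_2$, the same model is stable. ∎

NETH asserts that, for some $\gamma>0$, no nondeterministic algorithm recognizes the unsatisfiable 3-CNF formulas with $n$ variables in time $O(2^{\gamma n})$ (see Carmosino et al. 2016). We use it only for lower bounds and separations.

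## 3 Compilation

A counter-model must be closed under the rules whose critical aggregates it satisfies, and it must falsify the remaining critical aggregates. We express the first requirement by a closure operator and the second by polynomials.

### 3.1 Mapping to polynomials

Polynomials are evaluated at sets by giving members the value 1 and non-members the value 0. They can thus be taken to be multilinear. All fields below are $\mathbb Q$ or a prime field $\mathbb F_p$.

An aggregate $A$ has *degree $d$ over a set $\Phi$ of fields* if the following holds whenever $J\subseteq I$ falsifies $F(I,A)$. There are polynomials over fields in $\Phi$, with degrees summing to at most $d$, such that

- none of them vanishes at $J$, and
- every subset of $J$ at which none of them vanishes falsifies $F(I,A)$.

Call the formulas $x_i=c$ and $x_i\ge c$ *bounds*. A set $S\subseteq\mathbb N^t$ is *tame* if it can be defined by $\wedge$ and $\vee$ from bounds, linear equations and linear congruences with integer coefficients. It has *type* $0$ if bounds and equations suffice. It has *type* $p$, for a prime $p$, if bounds and congruences modulo powers of $p$ suffice.

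Among the common kinds, we give type 0 to SUM and AVG with $=$, type 2 to EVEN and ODD, and every type to MIN and MAX with $\ne$. These are the tame common kinds.

**Proposition 1.** *For every tame kind there are $d$ and a finite $\Phi$ such that all its aggregates have degree $d$ over $\Phi$. For type 0 one can take $\Phi=\{\mathbb Q\}$, and for type $p$ one can take $\Phi=\{\mathbb F_p\}$. For common kinds one can take $d=1$.*

### 3.2 Eliminating critical aggregates

For each plain aggregate $A$ there is an LPARSE-like sum $A^+$, its *lower part*, such that $F(I,A)$ and $F(I,A^+)$ agree on all subsets of any model $I$ of $A$. For SUM and COUNT, keep only the lower bound. For MAX with $\ge$ or $=$, require a true literal of weight at least $b$. For MAX with $>$, require one of weight above $b$. MIN is dual, and the remaining lower parts are trivially true. Let $B^+(r)$ consist of the unnegated atoms of $B(r)$ and the lower parts of its plain aggregates.

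Fix a model $I$ of $\Pi$, a component $C$, and a set $X$ of aggregates critical for $C$. For $K\subseteq I\cap C$, put $\hat K:=K\cup(I\setminus C)$. Call $K$ *closed* if it contains the head of every rule $r$ with head in $C$ such that

$$I\models B(r),\qquad B(r)\cap X=\emptyset,\qquad \hat K\models F(I,B^+(r)).$$

The last condition is monotone in $K$, and $I\cap C$ is closed. Hence every $G\subseteq I\cap C$ has a least closed superset $\mathrm{cl}(G)$.

**Lemma 1.** *A model $I$ of $\Pi$ is not stable if and only if, for some $C$ and $X$, there is a closed $K\ne I\cap C$ such that $\hat K$ falsifies $F(I,A)$ for all $A\in X$.*

The rewriting $\mathit{rew}(\Pi,g)$ checks this condition for closed sets with at most $g$ generators. It guesses a model by the rules

$$p\leftarrow{\sim}{\sim}p\quad\text{for each atom }p\ne\bot,\qquad\qquad \bot\leftarrow B(r)\wedge{\sim}p\quad\text{for each rule $r$ with head }p. \tag{1}$$

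A *test* is a triple $\tau=(C,X,G)$, with $C$ and $X$ as above, $G\subseteq C$ and $|G|\le g$. The superscript $\tau$ replaces each unnegated atom $p\in C$ by a fresh copy $p^\tau$. For each test we add the following rules, with fresh atoms $t_A^\tau$:

$$\begin{aligned}
p^\tau&\leftarrow p &&\text{for }p\in G, &&(2)\\
p^\tau&\leftarrow B(r)\wedge B^+(r)^\tau &&\text{for $r$ with head $p\in C$ and }B(r)\cap X=\emptyset, &&(3)\\
t_A^\tau&\leftarrow A^\tau &&\text{for }A\in X, &&(4)\\
\bot&\leftarrow p\wedge{\sim}p^\tau\wedge\textstyle\bigwedge_{A\in X}{\sim}t_A^\tau &&\text{for }p\in C. &&(5)
\end{aligned}$$

Only the lower parts in (3) can be recursive. We replace every other aggregate by the output atom of an acyclic, aggregate-free subprogram that evaluates a circuit for it. The result is LPARSE-like and has no disjunction. For size $N$ and width $k$, it is computable in time $2^kN^{g+O(1)}$.

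**Example 2.** Let $A$ be the aggregate of $\Pi_1$, and let $\tau=(\{p,q_1,q_2\},\{A\},\{q_2\})$. If (1) guesses $\{p,q_1,q_2\}$, then (2) and (3) derive only $q_2^\tau$. Thus $t^\tau_A$ is false, and (5) rejects the guess. If $q_1\leftarrow q_2$ is added to $\Pi_1$, then $q_1^\tau$ and $t_A^\tau$ are derived as well, and the test is passed. ∎

### 3.3 Bounding the generators

It remains to choose $g$. One generator per aggregate is not always enough.

**Example 3.** Consider $q_i\leftarrow p$ for $i=1,2,3$, together with

$$p\leftarrow\mathrm{EVEN}[q_1,q_2,q_3,p]\qquad p\leftarrow\mathrm{SUM}[1:q_1,\,1:q_2,\,1:q_3,\,-2:p]=1 .$$

A counter-model of $\{p,q_1,q_2,q_3\}$ omits $p$ and has odd size different from 1. The only one is $\{q_1,q_2,q_3\}$, which needs three generators. ∎

The example mixes two fields. The next theorem, whose part (c) is the central result of the paper, limits what can be gained by doing so.

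**Theorem 1.** *Let $\mathrm{cl}$ be a closure operator on $n$ elements. Consider polynomials over fields in a finite set $\Phi$, with degrees summing to at most $d$. Let $J$ be minimal among the closed sets at which none of them vanishes. Then $J=\mathrm{cl}(G)$ for a set $G$ that can be chosen as follows.*

*(a) If $|\Phi|=1$, then $|G|\le d$.*

*(b) Suppose $\Phi=\{\mathbb Q,\mathbb F_p\}$, the rational polynomials have integer coefficients, and their product has absolute value below $p^a$ at $J$. Then $|G|\le ad$.*

*(c) For every $\varepsilon>0$, $|G|\le c\,n^\varepsilon$, where $c$ depends only on $\Phi$, $d$ and $\varepsilon$.*

To prove (c), we fix a few elements so that fixing a few more cannot shrink any polynomial much. We then close a small random sample of monomials. Comparison with a larger sample shows that this closed set has many closed subsets with nearly disjoint complements. On their intersections, the different fields can be controlled independently.

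The theorem has consequences outside ASP. An integer polynomial *represents NAND modulo $M$* if, among Boolean inputs, it vanishes modulo $M$ exactly at the all-ones input. Its *covering number* is the least number of its monomials that together contain all its variables.

**Corollary 1.** *Fix an integer $M\ge2$ and $\varepsilon>0$.*

*(a) Every polynomial with $n$ monomials that represents NAND modulo $M$ has covering number $O(n^\varepsilon)$.*

*(b) Horn satisfiability on $n$ variables, and submodular minimization on $n$ elements with a value oracle, can be solved in time $2^{O(n^\varepsilon)}$ times a polynomial in the input size when the cardinality of the solution is prescribed modulo $M$.*

Part (a) is Conjecture 3.20 of Brakensiek et al. (2019), who observed that it would imply (b).

### 3.4 Properties

Lemma 1 and Theorem 1 yield the correctness of the rewriting.

**Theorem 2.** *Let $\Pi$ have size $N$ and width $k$, and let its critical aggregates have degree $d$ over a finite set $\Phi$. If $|\Phi|=1$, then $\Pi\equiv\mathit{rew}(\Pi,kd)$. In general, $\Pi\equiv\mathit{rew}(\Pi,\lceil cN^\varepsilon\rceil)$ for every $\varepsilon>0$, where $c$ depends only on $\Phi$, $k$, $d$ and $\varepsilon$.*

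Under NETH, the conditions of Section 3.1 are also necessary.

**Theorem 3.** *Let $\Gamma$ be a finite set of common or Presburger kinds.*

1. *Suppose the kinds in $\Gamma$ share a type. For every fixed $k$, the $\Gamma$-programs of width $k$ have a faithful polynomial-time rewriting into LPARSE-like programs without disjunction. The existence of a stable model is NP-complete.*
2. *Suppose the kinds in $\Gamma$ are tame but share no type. For every fixed $k$ and $\varepsilon>0$, such a rewriting is computable in time $2^{O(N^\varepsilon)}$. Under NETH, for all sufficiently large fixed $k$, the existence of a stable model is neither coNP-hard nor decidable in nondeterministic time $N^{o(\log N/\log\log N)}$.*
3. *Suppose some kind in $\Gamma$ is not tame. Then the existence of a stable model is $\Sigma^P_2$-complete for $\Gamma$-programs of width 1.*

For common kinds the bounds can be made more precise.

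**Proposition 2.** *Let $\Gamma$ consist of tame common kinds, and fix $k\geq1$.*

*(a) In case 1, time $N^{k+O(1)}$ suffices. Under NETH, the exponent must be $\Omega(k)$, already for EVEN alone or for SUM with $=$ alone.*

*(b) In case 2, time $N^{O(\log N)}$ suffices if numbers are in unary. The lower bound under NETH holds already for $k=2$ and unary numbers.*

## 4 Related work

The rewriting of Alviano et al. (2015) is modular in the sense of Janhunen (2006) and needs no bound on the width. Ours treats a component as a whole. This is unavoidable unless $\mathrm{NP}=\Sigma^P_2$: a polynomial rewriting that removed non-convex aggregates independently of each other, without disjunction, would also apply to the hard programs of Alviano and Faber (2013). Alviano et al. (2023) survey the complexity of aggregates under this and other semantics. Our reductions use the saturation technique of Eiter and Gottlob (1995).

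The closest technical results come from optimization and constraint satisfaction. Nägele, Sudakov and Zenklusen (2018) solve submodular minimization under a congruence modulo a fixed prime power. Brakensiek et al. (2019) do the same for Horn satisfiability, by closing all small sets of variables. Theorem 1(a) is essentially their argument, stated for polynomials over any field, and the tests of Section 3.2 follow the same enumeration. Theorem 1(b) adds a simple form of modulus amplification (see Beigel and Tarui 1994).

For general moduli, Brakensiek et al. bound the *fractional* covering number by $n^{o(1)}$ and leave the integral bound as a conjecture. Theorem 1(c) proves the integral bound without using the fractional one. It also admits rational polynomials with arbitrary coefficients. The sampling step in its proof resembles that of Clarkson and Shor (1989), and symmetrizing a polynomial by Ramsey's theorem is a standard device.

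The lower bound in case 2 adapts the reduction of Brakensiek et al. For two primes it uses the polynomials of Barrington, Beigel and Rudich (1994). For a prime and the rationals it uses those behind the Ramsey graphs of Frankl and Wilson (1981). Case 3 builds on the hardness of Horn satisfiability under a cardinality constraint (Creignou et al. 2010). The new point in these two cases is that every finite set of Presburger kinds outside case 1 supports one of the reductions.

## 5 Conclusion

At bounded width, convexity is not the boundary for polynomial rewritings without disjunction. For finite sets of common or Presburger kinds, and under NETH, such rewritings exist at every fixed width exactly when the kinds share a type. Subexponential rewritings exist exactly when all kinds are tame.

Two questions remain. First, our bounds in case 2 are far apart in general. A polylogarithmic bound in Theorem 1(c) would give a polynomial lower bound on the degree of OR modulo 6, far beyond the logarithmic bound of Tardos and Barrington (1998). Second, our aggregate elements are literals, as in Alviano et al. (2015). Tuples that can be contributed by several alternative conditions, as ASP-Core-2 permits, are not covered.

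## Appendix A. Proofs

Let $q$ be a power of a prime $p$. By Vandermonde's identity, $\binom yj \bmod p$ has period $q$ in the integer $y$ whenever $j<q$. Hence

$$\lambda_q(y):=\binom{y-1}{q-1}$$

is congruent modulo $p$ to 1 if $q$ divides $y$, and to 0 otherwise. If $\ell$ is an integer affine form in Boolean variables, then $\lambda_q(\ell)$ is integer-valued. It is therefore a multilinear polynomial with integer coefficients and degree below $q$.

### Proof of Proposition 1

In $F(I,A)$ negated literals are constants, so sums and counts are affine forms in the atoms. Let $J$ falsify $F(I,A)$.

- For SUM with $=$, take the sum minus $b$.
- For AVG with $=$, take the sum with weights $w_i-b$ if it is nonzero at $J$. Otherwise no literal is true in $J$ or its subsets, and no polynomial is needed.
- For EVEN and ODD, take the count and the count plus 1, respectively, over $\mathbb F_2$.
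- For MIN or MAX with $\ne$, some true literal has the extreme weight $b$. Take its atom, or the constant 1 if the literal is negated.

For a tame Presburger kind, it suffices to keep false each atomic formula of its definition that is false at $J$. A count below $c$ stays below $c$ in subsets. A count above $c$ is kept above $c$ by a product of at most $c+1$ atoms, over any field. An equation $\ell=0$ is kept false by $\ell$ over $\mathbb Q$. A false congruence $\ell\equiv0$ fails modulo some prime power $q=p^a$ dividing its modulus, and it is kept false by $1-\lambda_q(\ell)$ over $\mathbb F_p$. ∎

### Proof of Lemma 1

(⇐) Consider a rule of the reduct whose head is not in $\hat K$. Since $I$ is a model, the head lies in $(I\cap C)\setminus K$. If the body contains a member of $X$, it is false in $\hat K$. Otherwise closedness shows that an atom or a lower part of the body is false in $\hat K$. So $\hat K$ is a counter-model.

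(⇒) Let $J$ be a counter-model. Choose a component $C$ that meets $I\setminus J$ and from which no other such component is reachable. Put $K:=J\cap C$. Then $J$ and $\hat K$ agree on all atoms reachable from $C$. Let $X$ consist of the critical aggregates $A$ of $C$ with $\hat K\not\models F(I,A)$.

Take a rule as in the definition of closedness. Its atoms, plain aggregates and critical aggregates hold in $\hat K$. The rest of its reduced body has the same value as in $I$. So the reduced body holds in $\hat K$, hence in $J$, and the head lies in $K$. ∎

### Proof of Theorem 1(a) and (b)

Let $P(K)=\sum_{T\subseteq K}\alpha(T)$ be a polynomial over a commutative ring. For a set $B$ and a closed $L\supseteq B$, put

$$\alpha(B,L):=\sum_{T:\ \mathrm{cl}(B\cup T)=L}\alpha(T).$$

For closed $K\supseteq B$, we have $T\subseteq K$ exactly if $\mathrm{cl}(B\cup T)\subseteq K$. Thus

$$P(K)=\sum_{L\text{ closed},\ B\subseteq L\subseteq K}\alpha(B,L).\tag{6}$$

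Suppose that $P(J)\neq0$ and that $P$ vanishes at all closed proper subsets of $J$. By (6) and induction, $\alpha(\emptyset,L)=0$ for these subsets, so $\alpha(\emptyset,J)\ne0$. Hence $J=\mathrm{cl}(T)$ for a monomial $T$ of $P$.

For (a), apply this to the product of the polynomials. For (b), let $P_0$ be the product of the rational polynomials, and let $P_1$ be the product of the others, lifted to $\mathbb Z$. Apply the argument to $P_0P_1^{\,a}$ over $\mathbb Z/p^a\mathbb Z$. This polynomial vanishes wherever $P_0=0$ or $p$ divides $P_1$. At $J$, it is a unit times the nonzero residue of $P_0(J)$. ∎

### Proof of Theorem 1(c)

We first show how to control several fields independently on a Boolean cube.

**Lemma 2.** *For distinct fields $F_1,\dots,F_r$ and $\delta\geq1$ there is an $m$ with the following property. Let $R$ be a disjoint union of sets $R_1,\dots,R_r$, each of size at least $m$. Let $Q_i$ be a polynomial over $F_i$ of degree at most $\delta$ in the variables $R$. Suppose that $Q_i(\{e\})\ne Q_i(\emptyset)$ for all $i$ and all $e\in R_i$. Then some $Z\subseteq R$ satisfies $Q_i(Z)\ne0$ for all $i$.*

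*Proof.* For finite $F_i$, let $\pi_i$ be the least power of its characteristic above $\delta$. Let $\pi$ be the product of these pairwise coprime numbers, and put $m':=(\delta+1)\pi$.

Number $m$ elements of each $R_i$ by $1,\dots,m$. For $s\le\delta$, numbers $j_1<\dots<j_s$ and indices $i_1\le\dots\le i_s$ determine a monomial, whose $h$-th variable is element $j_h$ of $R_{i_h}$. Colour $\{j_1,\dots,j_s\}$ by the list of coefficients of all these monomials in all $Q_i$ over finite fields. The number of colours is independent of $m$.

For large $m$, Ramsey's theorem gives $rm'$ numbers on whose subsets the colour depends only on $s$. Split them into $r$ consecutive groups of size $m'$, and let $R_i'\subseteq R_i$ correspond to the $i$-th group. In each $Q_i$ over a finite field, the coefficient of a monomial in $\bigcup_jR'_j$ now depends only on how many variables it takes from each $R_j'$.

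For $Z\subseteq\bigcup_jR_j'$, put $z_j:=|Z\cap R_j'|$. For finite $F_i$, the value $Q_i(Z)$ is a linear combination of products $\prod_j\binom{z_j}{s_j}$ with all $s_j\le\delta$. It therefore depends only on the residues of the $z_j$ modulo $\pi_i$.

If $F_j$ is finite and $Q_j(\emptyset)=0$, choose $\rho_j\equiv1\pmod{\pi_j}$ with $\rho_j\equiv0\pmod{\pi/\pi_j}$. Otherwise put $\rho_j:=0$. Suppose that

$$z_j\equiv\rho_j\pmod\pi\quad\text{for all }j.\tag{7}$$

For finite $F_i$, the value $Q_i(Z)$ then equals $Q_i(\emptyset)$ if that is nonzero, and otherwise equals $Q_i(\{e\})$ for $e\in R_i'$. In both cases it is nonzero.

It remains to satisfy (7) together with $Q_i(Z)\ne0$ when some $F_i$ is $\mathbb Q$. Start with $Z\subseteq R_i'$ such that $|Z|\le1$ and $Q_i(Z)\neq0$, and treat $j=1,\dots,r$ in turn. The average of $Q_i(Z\cup Y)$ over the $y$-element sets $Y\subseteq R_j'\setminus Z$ is a polynomial in $y$ of degree at most $\delta$. It is nonzero at $y=0$. There are $\delta+1$ values $0\le y<m'$ with $z_j+y\equiv\rho_j\pmod\pi$, and the average is nonzero at one of them. Add to $Z$ a set $Y$ of that size with $Q_i(Z\cup Y)\ne0$. After the last step, (7) holds. ∎

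We now prove Theorem 1(c). All sets below are subsets of $J$. Multiply the polynomials over each field, obtaining $P_1,\dots,P_r$ over distinct fields, each of degree at most $d$. We may assume $d,r\ge1$.

Put $\Delta:=\lceil2/\varepsilon\rceil$. Choose $m$ as in Lemma 2 for $\delta:=\Delta d$, large enough for every subset of the fields. Put

$$\eta:=\frac1{8rm},\qquad w:=\lceil n^{\varepsilon/2}\rceil .$$

We may assume that $n$ is large, since $G=J$ suffices for bounded $n$.

*Step 1: active sets.* Let $\alpha_i(B,L)$ be the coefficients in (6) for $P_i$. Call $L$ *$i$-active over $B$* if $L\ne\mathrm{cl}(B)$ and $\alpha_i(B,L)\ne0$. Such an $L$ equals $\mathrm{cl}(B\cup T)$ for some $T$ with $|T|\le d$. Let $\nu_i(B)\le(n+1)^d$ be the number of these sets. Equation (6) gives two facts.

- **(A)** If $\nu_i(B)=0$, then $P_i$ has the constant value $P_i(J)\neq0$ on the closed supersets of $B$.
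- **(B)** If $L$ is $i$-active over $B$, then $P_i(L')\ne P_i(L)$ for some closed $L'$ with $B\subseteq L'\subseteq L$. Otherwise, induction on these $L'$ would give $\alpha_i(B,L')=0$ whenever $L'\ne\mathrm{cl}(B)$.

For $B'\supseteq B$, call $\mathrm{cl}(B'\cup L)$ the *image* of $L$. By definition, $\alpha_i(B',L')$ is the sum of $\alpha_i(B,L)$ over all $L$ with image $L'$. The image of $\mathrm{cl}(B)$ is $\mathrm{cl}(B')$. So every $i$-active set over $B'$ is the image of an $i$-active set over $B$, and $\nu_i(B')\le\nu_i(B)$.

An $i$-active set over $B$ *survives* $B'$ if its image differs from $\mathrm{cl}(B')$ and from the images of all other $i$-active sets over $B$. At most $\nu_i(B)-\nu_i(B')$ active images have more than one active preimage. Hence at least $2\nu_i(B')-\nu_i(B)$ sets survive. Images that coincide for one base also coincide for every larger base, which gives a third fact.

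- **(C)** If $L$ survives $B'$ and $B\subseteq B''\subseteq\mathrm{cl}(B')$, then $L$ survives $B''$. In particular, $\mathrm{cl}(B''\cup L)$ is $i$-active over $B''$.

*Step 2: choosing the base.* Start with $B=\emptyset$. As long as adding at most $rwd$ elements can reduce some $\nu_i$ to less than $1-\eta$ times its value, add them. No $\nu_i$ increases, so there are $O(\log n)$ rounds. The final $B$ has size $O(w\log n)$. For every $B'\supseteq B$ with $|B'\setminus B|\le rwd$, at least a fraction $1-2\eta$ of the $i$-active sets over $B$ survive $B'$.

Call $i$ *live* if $\nu_i(B)>0$. If no index is live, then (A) and the minimality of $J$ give $J=\mathrm{cl}(B)$, and we are done.

*Step 3: two samples.* For each live $i$, take a set $E_i$ of $w$ labels, and let $E$ be the disjoint union of these sets. Independently for each $e\in E_i$, choose a uniformly random $i$-active set $L_e$ over $B$. Write $L_e=\mathrm{cl}(B\cup T_e)$, where $T_e$ is determined by $L_e$ and $|T_e|\le d$. Independently of these choices, choose a uniformly random $m$-element set $R_i\subseteq E_i$ for each live $i$, and let $R$ be their union. Put

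$$B_e:=B\cup\bigcup_{e'\in E\setminus\{e\}}T_{e'},\qquad K:=\mathrm{cl}\Big(B\cup\bigcup_{e\in R}T_e\Big),\qquad D(x):=\{e\in E: x\notin\mathrm{cl}(B_e)\}.$$

We claim that with positive probability both of the following hold:

1. $L_e$ survives $B_e$ for every $e\in R$;
2. $|D(x)|\le\Delta$ for every $x\in K$.

Since $L_e$ is independent of $B_e$, Step 2 shows that the first property fails with probability at most $2\eta rm=1/4$.

For the second, note that $K\subseteq\mathrm{cl}(B_e)$ whenever $e\notin R$. So $x\in K$ implies $D(x)\subseteq R$. The set $D(x)$ does not depend on $R$, and a fixed set of more than $\Delta$ labels lies in $R$ with probability at most $(m/w)^{\Delta+1}$. The second property thus fails with probability at most $n(m/w)^{\Delta+1}=o(1)$. Fix an outcome with both properties.

*Step 4: a cube of closed sets.* Let $e\in R_i$, and put $B'':=K\cap\mathrm{cl}(B_e)$. This set contains $B$ and every $T_{e'}$ with $e'\in R\setminus\{e\}$, so $\mathrm{cl}(B''\cup L_e)=K$. By (C), $K$ is $i$-active over $B''$. By (B), there is a closed set $K_e$ with

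$$K\cap\mathrm{cl}(B_e)\subseteq K_e\subseteq K\qquad\text{and}\qquad P_i(K_e)\ne P_i(K).$$

If $x\in K\setminus K_e$, then $e\in D(x)$. So each element of $K$ is missing from at most $\Delta$ of the sets $K_e$.

For $Z\subseteq R$, let $K_Z:=K\cap\bigcap_{e\in Z}K_e$. This set is closed and contains $B$. Put $Q_i(Z):=P_i(K_Z)$. A monomial $T\subseteq K$ of $P_i$ lies in $K_Z$ exactly if $Z$ avoids the at most $\Delta d$ labels $e$ with $T\not\subseteq K_e$. Hence $Q_i$ has degree at most $\Delta d$. Moreover, $Q_i(\{e\})\ne Q_i(\emptyset)$ for all $e\in R_i$.

Lemma 2 provides $Z$ with $P_i(K_Z)\ne0$ for all live $i$, and (A) covers the other indices. Since $K_Z\subseteq K\subseteq J$, minimality gives $K=J$. Thus $J$ has a generating set of size at most $|B|+rmd=O(n^{\varepsilon/2}\log n)$. ∎

### Proof of Corollary 1

Let $\ell$ be an integer affine form. Then $\ell\equiv0\pmod M$ holds exactly if $\lambda_q(\ell)\neq0$ over $\mathbb F_p$ for each maximal prime power $q=p^a$ dividing $M$. By Theorem 1(c), a minimal closed set satisfying such a congruence has $O(n^\varepsilon)$ generators.

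(a) Take the non-constant monomials as elements. Call a set closed if it consists of the monomials true under some input. These sets are closed under intersection, and the polynomial is an affine form in the elements. It vanishes modulo $M$ only at the full set. The generating sets of the full set are exactly the covers.

(b) For a Horn formula, use closure under its definite clauses. A closed subset of a solution still satisfies the negative clauses. So if a solution of the required residue exists, one is the closure of $O(n^{\varepsilon/2})$ variables, and we try all such sets.

For submodular minimization we use Nägele et al. (2018, Theorem 2.2 and the proof of Theorem 1.4). Their algorithm of depth $g$ solves $n^{O(g)}$ unconstrained minimization problems. It returns an optimum unless some subset $U$ of the ground set carries an intersection-closed family with two properties: no member has size congruent to $|U|$ modulo $M$, and any set of at most $g$ elements of $U$ lies in a member.

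Adding $U$ to such a family gives a system of closed sets in which $U$ is the only one of its residue and needs more than $g$ generators. This is impossible for a suitable $g=O(n^{\varepsilon/2})$. ∎

### Proof of Theorem 2

The rewriting is layered, so by the splitting theorem (Ferraris 2011) its stable models are determined layer by layer. Rules (1) choose a model $I$ of $\Pi$. Rules (2) and (3) are monotone in the copies and derive exactly the copy of $K=\mathrm{cl}(G\cap I)$. Rule (4) derives $t_A^\tau$ exactly if $\hat K\models F(I,A)$. The circuits have unique values too. Thus $I$ has at most one stable extension, and (5) rejects it exactly if some test yields a set $K$ as in Lemma 1.

If $I$ is stable, no test does so. Otherwise take $C$, $X$ and $K$ from Lemma 1. For each $A\in X$, take the polynomials that the definition of degree provides at $\hat K$, and fix the atoms outside $C$ to their values in $I$. The degrees sum to at most $kd$.

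Let $K'$ be a minimal closed subset of $K$ at which none of these polynomials vanishes. Then $K'$ also satisfies the condition of Lemma 1. By Theorem 1, it is generated within the stated bound, so some test rejects $I$. ∎

### The structure of Presburger kinds

Fix a distinguished atom $u$, and let $\chi$ be 0 or a prime. A kind *simulates* $\chi$ if the following can be done in polynomial time. Given an affine form $\ell$ in other atoms, with integer coefficients in unary, construct a bounded number of aggregates of that kind such that

- all of them are true when $u$ and all atoms of $\ell$ are true;
- when $u$ is false, all of them are false exactly if $\ell\ne0$ (for $\chi=0$) or $\ell\equiv1\pmod\chi$ (for prime $\chi$).

The count vector of a Presburger aggregate can be any affine function of the atoms with coefficients in $\mathbb N^t$, since atoms and $\top$ may be repeated.

**Lemma 3.** *Let $S\subseteq\mathbb N^t$ be Presburger-definable.*

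*(a) If $S$ is not tame, there are $z,e,f\in\mathbb N^t$ with $f\le e$ such that, for all $n\ge1$, we have $z+ne\notin S$ and $z+ne-jf\in S$ for $1\le j\le n$.*

*(b) If $S$ is tame and simulates nothing other than $\chi$, then it has type $\chi$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. A *section* of $S$ is obtained by fixing one coordinate. Sections of tame sets are tame. Vectors as in (a) for a section yield such vectors for $S$, and the same holds for simulations. We may therefore assume that all sections are tame in (a), and of type $\chi$ in (b). The complement of $O_c:=\{c,c+1,\dots\}^t$ is covered by finitely many sections, so only $S\cap O_c$ matters, for large $c$. A vector is *positive* if all its coordinates are.

(a) By quantifier elimination, there are numbers $m,c_0\geq1$ and finitely many linear forms, including the coordinates, with the following property. Membership of $x$ in $S$ depends only on $x\bmod m$ and on the values of the forms, truncated to $[-c_0,c_0]$.

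Any sequence of points whose least coordinate tends to infinity has a *regular* subsequence, meaning one that is constant modulo $m$ and on which each form is constant or strictly monotone. Its *direction* is its second point minus its first. The direction is positive and divisible by $m$. Each form is zero, positive or negative on it according as the form is constant, increasing or decreasing on the subsequence.

By Ginsburg and Spanier (1966), $S$ is a finite union of linear sets $a+\mathbb Nb_1+\dots+\mathbb Nb_s$. If $b:=\sum_ib_i$ is not positive, the linear set misses $O_c$ for large $c$. Otherwise consider the coset $H:=a+\mathbb Zb_1+\dots+\mathbb Zb_s$, which is definable by equations and congruences. If every such $H$ satisfied $H\cap O_c\subseteq S$ for large $c$, then $S$ would be tame. So for one such linear set, $H\setminus S$ contains a regular sequence. Let $x$ be its first point and $y$ its direction. Then $x+hy\notin S$ for all large $h$.

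Put $v:=b-y$, and consider the points

$$x+hy+jv=x+(h-j)y+jb\qquad(0\le j\le h).$$

Both $x-a$ and $y$ are integer combinations of the $b_i$. Hence, for fixed $n$ and large $h$, the last $n$ of these points lie in the linear set. Let $z_h$ be the last of the points that is outside $S$. Its coordinates are at least $h$, and $z_h+jv\in S$ for $1\le j\le n$ once $h$ is large enough.

Take a regular subsequence of $(z_h)$, with first point $z$ and direction $y'$. Choose $\kappa$ with $f:=\kappa y'-v\ge0$, and put $e:=\kappa'y'$ for a large constant $\kappa'$, so that $f\le e$. For $n\geq1$ and $0\le j\le n$, compare

$$z+ne-jf=z+(n\kappa'-j\kappa)y'+jv$$

with $z_h+jv$, where $z_h$ is far along the subsequence. The two points agree modulo $m$ and on every form that is constant on the subsequence. Every other form exceeds $c_0$ in absolute value at both points, with the same sign. So either both points lie in $S$ or neither does. This proves (a).

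(b) We first record two ways to obtain simulations.

*Primes.* Let $x,e\in\mathbb N^t$, and suppose $W:=\{j:x+je\notin S\}$ is a nonempty proper union of residue classes modulo a prime $p$. For each residue $\theta$ of $W$, use the count vector $x+(\ell-1+\theta+\beta u)e$. Reduce the coefficients in parentheses modulo $p$, and choose $\beta$ so that the aggregate is true when all atoms are. With $u$ false, all these aggregates are false exactly if the residues of $W$ are invariant under the shift $\ell-1$, that is, if $\ell\equiv1\pmod p$. So $S$ simulates $p$.

If $W$ is merely infinite and co-infinite, it has a least eventual period $\pi>1$. For a prime $p$ dividing $\pi$, a suitable subprogression of step $\pi/p$ gives the previous situation.

*Zero.* Suppose there are $x,v\in\mathbb Z^t$, a positive $e$, and $\kappa$ with $\kappa e\pm v\ge0$, with the following property. Whenever $a\ge\kappa(|b|+1)$, the point $x+ae+bv$ lies in $\mathbb N^t$, and it lies in $S$ exactly if $b=0$. Add to $\ell$ a multiple of $u$ so that it vanishes when all atoms are true, and write the result as $\beta_0+\sum_j\beta_jy_j$. The count vector

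$$x+\kappa(|\beta_0|+1)e+\beta_0v+\sum_jy_j(\kappa|\beta_j|e+\beta_jv)$$

shows that $S$ simulates 0.

For large $c$, the tame set $S$ agrees on $O_c$ with a finite union of cosets $H_i=a_i+G_i$ of subgroups of $\mathbb Z^t$. By increasing $c$ and dropping cosets, we may assume that each $G_i$ contains a positive vector. Choose $m$ such that each $G_i$ contains $m$ times every integer vector in its rational span. Let $V$ be the union of the cosets of rank $t$. It is invariant under $m\mathbb Z^t$.

*Case $\chi=p$.* Suppose a coset $H_i$ of lower rank contains a point $x\notin V$. Take a positive $e\in G_i\cap m\mathbb Z^t$. Each coset of lower rank lies in a hyperplane $\ell_j=c_j$ with integer coefficients. Choose $v\in m\mathbb Z^t$ with $|\ell_j(v)|>|c_j-\ell_j(x)|$ for all $j$.

For large $\kappa$ and $a\ge\kappa(|b|+1)$, the point $x+ae+bv$ lies in $O_c\setminus V$. If $b=0$, it lies in $H_i$. If $b\ne0$, it avoids each hyperplane: by the choice of $v$ when $\ell_j(e)=0$, and by the size of $\kappa$ otherwise. So $S$ simulates 0, contrary to assumption.

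Hence $S$ agrees with $V$ on $O_c$. Consider the finite quotient of $\mathbb Z^t$ by the translations that preserve $V$. An element of prime order $p'$ has a representative $e\in\mathbb N^t$, and for some $x\in O_c$ exactly one of $x$ and $x+e$ lies in $V$. Then $S$ simulates $p'$, so $p'=p$. The quotient is thus a $p$-group, and $V$ is definable by congruences modulo a power of $p$.

*Case $\chi=0$.* We show that $S$ contains every $y\in O_c$ in the rational affine hull of any $H_i$. Then equations define $S$ on $O_c$.

Suppose $y\notin S$. Obtain $e\in\mathbb N^t$ by adding a large positive vector of $G_i$ to $a_i-y$. Then $y+je\in H_i$ for all $j\equiv1\pmod m$. On the other hand, no coset $H_l$ contains two points $y+je$ with $m\mid j$, since this would give $me\in G_l$ and hence $y\in H_l$. So $\{j:y+je\notin S\}$ is infinite and co-infinite. Thus $S$ simulates a prime, contrary to assumption. ∎

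### Proof of Theorem 3

The rewritings follow from Proposition 1 and Theorem 2, applied with $\varepsilon/2$ in case 2. For LPARSE-like programs without disjunction, the existence of a stable model is in NP, and it is NP-hard even without aggregates. This proves case 1.

In case 2, the problem is therefore in nondeterministic time $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$, so coNP-hardness would contradict NETH. Membership in $\Sigma^P_2$ holds in all cases because aggregates can be evaluated in polynomial time.

*A common reduction.* Let $\varphi$ be a 3-CNF formula whose variables are divided into outer and inner ones, the inner ones forming $b\geq1$ blocks. Use an atom $o$ for each outer variable and an atom $x_{i,v}$ for each assignment $v$ to block $i$. Take the rules

$$o\leftarrow{\sim}{\sim}o\qquad x_{i,v}\leftarrow u\qquad u\leftarrow x_{i,v}\wedge x_{i,v'}\ \ (v\ne v')\qquad\bot\leftarrow{\sim}u .$$

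Add a rule with head $u$ for each consistent conjunction of at most three literals $x_{i,v}$, $o$ or ${\sim}o$ that falsifies a clause.

Every model contains $u$ and all $x_{i,v}$. A counter-model keeps the outer atoms and omits $u$. It assigns some number $s\le b$ of blocks without falsifying a clause.

Now add rules $u\leftarrow A_j$ with two properties. All $A_j$ are true in every model, and on the candidate counter-models just described they are all false exactly if $s=b$. Counter-models then correspond to satisfying inner assignments. So a stable model exists exactly if some outer assignment makes $\varphi$ unsatisfiable. The width is at most the number of the $A_j$.

*Case 3.* Use blocks of one variable, so that there are $2b$ atoms $x_{i,v}$. For the common kinds, take

$$\mathrm{COUNT}[\dots,x_{i,v},\dots]\ne b\qquad\text{or}\qquad\mathrm{SUM}[\dots,1:x_{i,v},\dots,-2b:u]\odot b\quad\text{with }\odot\in\{<,\ne\}.$$

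Changing signs and shifting the bound gives $\le$, $\ge$ and $>$. Any aggregate $\mathrm{SUM}[L]\odot b$ can be replaced by $\mathrm{AVG}[L,-b:\top]\odot0$.

For a Presburger kind, take $z,e,f$ from Lemma 3(a) and use the count vector

$$z+b(e-f)+\sum_{i,v}x_{i,v}\,f+u\,(b+1)(e-f).$$

With $u$ false it equals $z+be-(b-s)f$, which is outside $S$ exactly if $s=b$. With all atoms true it equals $z+(2b+1)e-f\in S$. So in each case one aggregate yields $\Sigma^P_2$-hardness.

*Case 2.* SUM and AVG with $=$ simulate 0 with one aggregate, by a suitable weight for $u$. EVEN and ODD simulate 2 with one aggregate, by including $u$ and $\top$ as needed. Together with Lemma 3(b), this shows that the kinds in $\Gamma$ simulate two distinct values, since otherwise they would share a type. Call these values $p$ and $\chi$, where $p$ is prime.

Let $\varphi$ have $n$ inner variables and no outer ones. Use blocks of at most $\lceil\log_2 n\rceil$ variables, with $b=O(n/\log n)$. Let $q$ be the least power of $p$ above $\sqrt b$, and put $f_1(s):=\lambda_q(s-b)$. If $\chi$ is prime, define $f_2$ in the same way from the least power of $\chi$ above $\sqrt b$. If $\chi=0$, put

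$$f_2(s):=\prod_{j=1}^{\lfloor b/q\rfloor}(s-b+jq).$$

Consider the conditions $f_1(s)\equiv1\pmod p$ and $f_2(s)\equiv1\pmod\chi$, reading the second as $f_2(s)\neq0$ if $\chi=0$. For $0\le s\le b$, they hold together exactly if $s=b$.

Both polynomials are integer-valued and have degree at most some $D=O(\sqrt b)$. By finite differences, they are integer combinations of $\binom s0,\dots,\binom sD$ with coefficients of absolute value $n^{O(D)}$.

For each assignment $\sigma$ to between 1 and $D$ blocks, introduce an atom $y_\sigma$. Add a rule deriving $y_\sigma$ from the atoms $x_{i,v}$ of $\sigma$, and rules deriving each of these atoms from $y_\sigma$. In a candidate counter-model, exactly $\binom sj$ atoms $y_\sigma$ on $j$ blocks are true. So $f_1$ and $f_2$ become affine forms in these atoms, and the two simulations supply a bounded number of aggregates $A_j$ as required.

The program is constructed in time $n^{O(D)}=2^{O(\sqrt{n\log n})}$, even with unary numbers. It has a stable model exactly if $\varphi$ is unsatisfiable. Its size $N$ satisfies $(\log N)^2/\log\log N=O(n)$. Nondeterministic time $N^{o(\log N/\log\log N)}$ would therefore be $2^{o(n)}$, contradicting NETH. ∎

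### Proof of Proposition 2

(a) By Proposition 1 and Theorem 2, $g=k$ suffices. For the lower bound, use the common reduction with no outer variables and $k$ blocks of $h:=\lceil n/k\rceil$ variables each, padding if necessary. For each block $i$, take

$$\mathrm{EVEN}[\dots,x_{i,v},\dots]\qquad\text{or}\qquad\mathrm{SUM}[\dots,1:x_{i,v},\dots,-2^h:u]=0,$$

where $v$ ranges over the assignments to that block. These aggregates are true in every model, and false in a candidate counter-model exactly if block $i$ is assigned. The program has size $2^{3n/k}n^{O(1)}$. With the constant $\gamma$ from NETH, time $N^{\gamma k/4}$ is thus impossible for deciding whether a stable model exists, even nondeterministically. Since that problem is in NP for the output of a rewriting, the exponent of the rewriting is $\Omega(k)$.

(b) With unary numbers, each rational polynomial from Proposition 1 has integer coefficients and values of absolute value $N^{O(1)}$. In the proof of Theorem 2 we can therefore apply Theorem 1(b) with $p=2$ and $a=O(k\log N)$. This gives $g=O(k^2\log N)$. For common kinds, the reduction in case 2 of Theorem 3 uses one parity aggregate, one equality, and unary numbers. ∎
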